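# Parking $N$-sphere swimmer

Claude

*Autonomous unpublished manuscript*

## Parity and preferred directions for small strokes

**Abstract.** We study the low-Reynolds number swimmer $\mathsf{sPr}_N$, made of $N\ge 3$ equal balls carried by equally spaced, coplanar, telescopic arms. We ask how the least energy needed for a small displacement, starting and ending with equal arms, depends on the direction of motion. At leading order in the displacement, the answer is governed by the parity of $N$. If $N$ is odd, all directions have exactly the same cost. If $N$ is even, the cost is least along an arm and greatest halfway between two arms, and it is monotone in between. For pure translations the monotonicity is strict, except possibly for a discrete set of ball radii. These results hold for the full Stokes equations. Letting first the radius of the balls tend to zero and then $N$ tend to infinity, we show that the cost of a translation decays like $1/N$ and that the anisotropy for even $N$ is exponentially small. The constant and the exponential rate are both given by the Clausen function.

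## 1. Introduction

A body of a few micrometers gets no help from inertia when it swims. Since the works of Taylor [Tay51], Lighthill [Lig52] and Purcell [Pur77], it has been understood that its displacement depends only on the closed path, or *stroke*, that it describes in the space of shapes. Swimmers built from a few balls, such as the one in [NG04], are the simplest models in which one can ask which displacements are attainable and which strokes attain them with the least energy.

The parking 3-sphere swimmer $\mathsf{sPr}_3$ has three balls on coplanar arms at $120^\circ$. It was introduced in [LM09] and shown to be controllable in [ADH+13]. Alouges and Di Fratta found its optimal small strokes in [AD18], and computed its coefficients for long arms in [AD19]. By [AD18, Theorem 12], a translation $\delta c$ together with a rotation $\delta\theta$ costs
$$\big(A|\delta c|^2+B\,\delta\theta^2\big)^{1/2},$$
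with constants $A,B>0$. Thus $\mathsf{sPr}_3$ has no preferred direction of motion, although it has only a threefold symmetry.

Does this remain true for the swimmer $\mathsf{sPr}_N$ with $N$ arms? One might expect so, since adding arms makes the swimmer rounder. One might also expect the opposite, since the formula above relies on the cross product of $\mathbb R^3$. Our main result, Theorem 3, shows that in the range of small strokes the answer alternates with $N$.

- For odd $N$ the cost is exactly isotropic. Any stroke can be steered through any angle, at no extra cost, by trigonometric interpolation of the arm lengths.
- For even $N$ the cost is nondecreasing as the direction turns from an arm to the nearest bisector, whatever the radius of the balls and the prescribed rotation. Outside a discrete set of radii, it is strictly increasing for pure translations.

Theorem 12 measures the effect in the limit of vanishing ball radius. For large even $N$, the relative excess cost of the worst direction is then $e^{-\kappa N+o(N)}$, with an explicit $\kappa\approx0.82$.

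Besides [AD18, AD19], the closest work is [ALW22], which treats small strokes of the tetrahedral four-sphere swimmer. Felderhof [Fel14] reduced the optimization of harmonic strokes of an assembly of spheres, in a given direction, to an eigenvalue problem, and noted that the direction may be optimized in turn. Small optimal strokes of multi-link swimmers are studied in [ADG+19]. For circular and spherical swimmers it is classical that translation couples neighbouring deformation modes [SW89, FJ14]. For $\mathsf{sPr}_N$ the modes form a cycle, and the direction of motion acts as a magnetic flux through it. The parity law comes from two facts: antisymmetry cuts the cycle when $N$ is odd, and it fixes the sign of the flux term when $N$ is even. To our knowledge this has not been observed before.

Section 2 describes the swimmer and its control system. Section 3 derives the consequences of its symmetries, and section 4 introduces the cost of small strokes. In section 5 we state the parity law and prove it, up to the nonvanishing of certain hydrodynamic coefficients, which is established in section 6. Section 7 deals with large $N$.

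## 2. The swimmer as a control system

Fix $N\ge3$ and set $\omega:=e^{2\pi i/N}$. Indices of arms and of modes are taken modulo $N$. We identify the horizontal plane with $\mathbb C$ and write $v\cdot w=\operatorname{Re}(\bar vw)$ and $v\times w=\operatorname{Im}(\bar vw)$. The unit of length is the rest length of the arms.

The swimmer consists of $N$ balls of $\mathbb R^3$, of radius $a\in(0,\sin(\pi/N))$, centered at
$$b_j=c+e^{i\theta}(1+\xi_j)\,\omega^j .$$
The **shape** is $\xi\in\mathbb R^N$ and the **position** is $p=(c,\theta)\in\mathbb C\times\mathbb R$. As in [AD18], the balls turn with the frame and the arms have no drag. The fluid fills the exterior of the balls, has viscosity $\mu$, and obeys the Stokes equations with no-slip conditions.

Let $\mathcal P$ be the dissipated power divided by $6\pi\mu a$. It is a positive definite quadratic form in $(\dot\xi,\dot c,\dot\theta)$. The Dirichlet-to-Neumann map of disjoint balls depends analytically on their centers [ADH+13, Lemma 3.1 and Corollary 1]. By scaling, the coefficients of $\mathcal P$ are therefore analytic in $(\xi,a)$.

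The derivatives of $\mathcal P$ with respect to $\dot c$ and $\dot\theta$ are proportional to the horizontal force and the vertical torque. The other components vanish by symmetry. Self-propulsion thus means that $(\dot c,\dot\theta)$ minimizes $\mathcal P$ for the given $\dot\xi$. By Euclidean invariance, this gives
$$\dot c=e^{i\theta}F(\xi)\dot\xi,\qquad \dot\theta=\Theta(\xi)\dot\xi,\qquad \mathcal P=\mathfrak g(\xi)\dot\xi\cdot\dot\xi. \tag{1}$$
Here $F(\xi):\mathbb R^N\to\mathbb C$ and $\Theta(\xi):\mathbb R^N\to\mathbb R$ are linear, and $\mathfrak g(\xi)$ is symmetric and positive definite. All three are analytic in $(\xi,a)$.

## 3. Symmetries

Set $(T\xi)_j:=\xi_{j-1}$ and $(R\xi)_j:=\xi_{-j}$. The shape $T\xi$ is the shape $\xi$ turned by $2\pi/N$, and $R\xi$ is its mirror image. The invariance of the Stokes equations gives
$$\begin{aligned}
F(T\xi)T\eta&=\omega F(\xi)\eta, &\qquad \Theta(T\xi)T\eta&=\Theta(\xi)\eta,\\
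F(R\xi)R\eta&=\overline{F(\xi)\eta}, & \Theta(R\xi)R\eta&=-\Theta(\xi)\eta,
\end{aligned}\tag{2}$$
and $\mathfrak g(0)$ commutes with $T$.

Let $\mathcal H(\xi,\eta):=DF(0)[\xi]\eta$. Denote by $M_c$ the skew-symmetric part of $\mathcal H$, and by $M_\theta$ that of $D\Theta(0)[\xi]\eta$. We extend these forms to $\mathbb C^N$ by complex bilinearity, and use the basis
$$\tau_k:=N^{-1/2}(\omega^{jk})_{j}.$$

**Proposition 1.** *We have $\Theta(0)=0$ and $\mathfrak g(0)\tau_k=g_k\tau_k$, with $g_k=g_{-k}>0$. The only entries of $M_c$ and $M_\theta$ in the basis $(\tau_k)$ that can be nonzero are*
$$M_c(\tau_k,\tau_{-k-1})=:\alpha_k,\qquad M_\theta(\tau_k,\tau_{-k})=:i\gamma_k .$$
*The numbers $\alpha_k$ and $\gamma_k$ are real, and*
$$\alpha_{-k-1}=-\alpha_k,\qquad \gamma_{-k}=-\gamma_k. \tag{3}$$
*In particular, $\alpha_n=0$ if $N=2n+1$.*

**Proof.** The form $\Theta(0)$ is $T$-invariant, so it is a multiple of $\sum_j\eta_j$. It is odd under $R$, so it vanishes. The matrix $\mathfrak g(0)$ is real, symmetric and circulant, which gives the second claim.

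Since $T\tau_k=\omega^{-k}\tau_k$, differentiating (2) yields $\omega^{-k-l}\mathcal H(\tau_k,\tau_l)=\omega\,\mathcal H(\tau_k,\tau_l)$. This entry therefore vanishes unless $k+l+1\equiv0$. The reflection gives $\mathcal H(R\bar\xi,R\bar\eta)=\overline{\mathcal H(\xi,\eta)}$. As $R\bar\tau_k=\tau_k$, all entries of $\mathcal H$ are real.

In the same way, $M_\theta(\tau_k,\tau_l)=0$ unless $k+l\equiv0$. Since $M_\theta$ is real and skew-symmetric, $M_\theta(\tau_k,\bar\tau_k)$ is purely imaginary. Relations (3) express skew-symmetry. Finally, $-n-1\equiv n$ when $N=2n+1$. $\square$

## 4. Displacement and energy of small strokes

A **stroke** is an element of $H^1_\sharp$, the space of $2\pi$-periodic $H^1$ functions with values in $\mathbb R^N$. For a stroke $\xi(t)=\sum_kx_k(t)\tau_k$, set
$$\mathcal D(\xi):=\Big(\sum_k\alpha_k\int_0^{2\pi}x_k\dot x_{-k-1}\,dt,\ \ \sum_k i\gamma_k\int_0^{2\pi}x_k\dot x_{-k}\,dt\Big),\qquad
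\mathcal G(\xi):=\sum_kg_k\int_0^{2\pi}|\dot x_k|^2dt. \tag{4}$$
Neither quantity changes when a constant is added to $\xi$.

**Proposition 2.** *Let $\xi$ be small in $H^1_\sharp$, and let $p(0)=0$. Then $p(2\pi)=\mathcal D(\xi)+O(\|\xi\|_{H^1}^3)$, and the dissipated energy is $(1+O(\|\xi\|_{H^1}))\,\mathcal G(\xi)$.*

**Proof.** Since $\Theta(0)=0$ and $H^1_\sharp\subset L^\infty$, we have $\|\theta\|_\infty=O(\|\xi\|^2_{H^1})$. Expand (1) at $\xi=0$. The term $F(0)\dot\xi$ and the symmetric parts of the quadratic terms are derivatives of periodic functions. Up to the stated error, what remains is $\int(M_c(\xi,\dot\xi),M_\theta(\xi,\dot\xi))\,dt=\mathcal D(\xi)$. The energy estimate follows from $\mathfrak g(\xi)=\mathfrak g(0)+O(|\xi|)$. $\square$

Following [AD18], we define the **cost** of $\delta p=(\delta c,\delta\theta)$ in the range of small strokes as
$$\mathcal E(\delta c,\delta\theta):=\inf\{\mathcal G(\xi):\ \xi\in H^1_\sharp,\ \mathcal D(\xi)=\delta p\}\in[0,\infty].$$
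We also consider the **exact cost** $\mathcal E_{\rm ex}(\delta p)$. This is the infimum of $\int_0^{2\pi}\mathcal P\,dt$ over the strokes with $\xi(0)=0$ that keep the balls disjoint and take system (1) from $p=0$ to $p=\delta p$.

## 5. Energy minimizing directions

**Theorem 3.** *Let $N\ge3$, $a\in(0,\sin(\pi/N))$, $r\geq0$ and $\delta\theta\in\mathbb R$. Consider the function*
$$\phi\longmapsto\mathcal E(re^{i\phi},\delta\theta). \tag{5}$$

*(i) If $N$ is odd, the function (5) is constant.*

*(ii) If $N$ is even, it is even, $2\pi/N$-periodic and nondecreasing on $[0,\pi/N]$.*

*(iii) There is a set $\mathcal A_N\subset(0,\sin(\pi/N))$, with no accumulation point in $[0,\sin(\pi/N))$, such that the following holds for $a\notin\mathcal A_N$. The cost $\mathcal E$ is a norm, and*
$$\mathcal E_{\rm ex}(\delta p)=\mathcal E(\delta p)+O(|\delta p|^{5/4})\qquad\text{as }\delta p\to0. \tag{6}$$
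*If moreover $N$ is even and $\mathcal E(r,\delta\theta)>\mathcal E(0,\delta\theta)$, then (5) is strictly increasing on $[0,\pi/N]$. This applies in particular when $r>0$ and $\delta\theta=0$.*

*Hence, for $a\notin\mathcal A_N$, the cost $\mathcal E$ is independent of the direction of $\delta c$ if and only if $N$ is odd.*

The set $\mathcal A_N$ is the set of radii $a$ at which
$$\gamma_1\prod_{0\le k\le (N-2)/2}\alpha_k=0. \tag{7}$$

The proof has five steps. In section 5.1 we construct the steering map for odd $N$. In section 5.2 we express $\mathcal E$ by duality through the largest eigenvalue of a periodic Jacobi matrix. In section 5.3 we read the dependence on the direction off its characteristic polynomial. Section 5.4 proves (6). Finally, section 6 shows that $\mathcal A_N$ is discrete.

### 5.1. Steering a swimmer with an odd number of arms

Let $N=2n+1$ and $\phi\in\mathbb R$. Define
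$$U_\phi\tau_k:=e^{-ik\phi}\tau_k\qquad(-n\le k\le n).$$
This map preserves $\mathbb R^N$. It interpolates the arm lengths by a trigonometric polynomial of degree at most $n$, turns that polynomial by $\phi$, and samples it again at the arms. The same interpolation underlies the steerable filters of [FA91].

**Proposition 4.** *Let $N$ be odd. If $\mathcal D(\xi)=(\delta c,\delta\theta)$, then $\mathcal D(U_\phi\xi)=(e^{i\phi}\delta c,\delta\theta)$ and $\mathcal G(U_\phi\xi)=\mathcal G(\xi)$.*

**Proof.** In (4), the terms $|\dot x_k|^2$ and $x_k\dot x_{-k}$ are unchanged. For $-n\le k\le n-1$, the index $-k-1$ also lies in $[-n,n]$, so $x_k\dot x_{-k-1}$ is multiplied by $e^{i\phi}$. The remaining term has coefficient $\alpha_n=0$. $\square$

This proves part (i).

### 5.2. Reduction to a Jacobi matrix

Let $N\geq 3$ be arbitrary again. Set $w_k:=\alpha_k/\sqrt{g_kg_{k+1}}$ and $d_k:=\gamma_k/g_k$. By (3), $w_{-k-1}=-w_k$ and $d_{-k}=-d_k$. For $z\in\mathbb C^N$, put
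$$Q(z):=\Big(-i\sum_kw_kz_k\bar z_{k+1},\ \sum_kd_k|z_k|^2\Big)\in\mathbb C\times\mathbb R.$$
The scalar product of $Q(z)$ with $(\lambda,\nu)\in\mathbb C\times\mathbb R$ equals $z^*H(\lambda,\nu)z$, where $H(\lambda,\nu)$ is the Hermitian matrix with entries
$$H_{kk}=\nu d_k,\qquad H_{k,k+1}=\overline{H_{k+1,k}}=\tfrac i2\lambda w_k$$
and zeros elsewhere. Let $h(\lambda,\nu)$ be its largest eigenvalue. Then $h$ is the support function of
$$K:=\{Q(z):|z|=1\}.$$

We use the convexity theorem of Au-Yeung and Poon [AP79]: *if $A_1,A_2,A_3$ are Hermitian matrices of order at least $3$, then the set $\{(z^*A_1z,z^*A_2z,z^*A_3z):|z|=1\}$ is convex.* So $K$ is convex and compact. The substitution $z_k\mapsto\bar z_{-k}$ changes $Q$ into $-Q$, hence $K=-K$.

**Proposition 5.** *The cost $\mathcal E$ is the gauge of $K$. Equivalently,*
$$\mathcal E(\delta c,\delta\theta)=\sup\{\lambda\cdot\delta c+\nu\,\delta\theta:\ h(\lambda,\nu)\le1\}. \tag{8}$$
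*When $\mathcal E(\delta p)$ is finite, minimizing strokes exist and contain no harmonic above the first. If $a\notin\mathcal A_N$, then $h$ and $\mathcal E$ are norms.*

**Proof.** Write the Fourier series of a stroke as
$$\xi(t)=\text{const}+\sum_{m\ge1}\frac1m\operatorname{Re}\Big(e^{imt}\sum_k\frac{z^{(m)}_k}{\sqrt{\pi g_k}}\,\tau_k\Big),\qquad z^{(m)}\in\mathbb C^N.$$
Substitution in (4) gives
$$\mathcal G(\xi)=\sum_m|z^{(m)}|^2,\qquad \mathcal D(\xi)=\sum_m\frac1mQ(z^{(m)}).$$
By convexity, $\mathcal D(\xi)\in\big(\sum_m|z^{(m)}|^2/m\big)K$. The gauge of $\mathcal D(\xi)$ is thus at most $\mathcal G(\xi)$, and it is strictly smaller unless $z^{(m)}=0$ for all $m\ge2$.

Conversely, if $\delta p$ has finite gauge $E$, then $\delta p=Q(z)$ for some $z$ with $|z|^2=E$. The stroke with $z^{(1)}=z$ and no other harmonic has displacement $\delta p$ and energy $E$. Formula (8) is the duality between gauge and support function.

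If $a\notin\mathcal A_N$, then $w_0d_1\ne0$. For $(\lambda,\nu)\neq0$ the matrix $H(\lambda,\nu)$ is then nonzero and traceless, so $h(\lambda,\nu)>0$. Thus $h$ is a norm, and $\mathcal E$ is its dual norm. $\square$

### 5.3. The flux through the cycle of modes

In the expansion of $\det(x-H)$, only two kinds of permutations contribute. Products of disjoint transpositions $(k\ \,k+1)$, including the identity, give terms that depend on $\lambda$ only through $|\lambda|$. The two cyclic shifts give $-2\operatorname{Re}\prod_kH_{k,k+1}$. This is the usual discriminant formula for periodic Jacobi matrices (cf. [Tes00, Chapter 7]).

For odd $N$ the product vanishes. For $N=2n$, pairing $k$ with $-k-1$ gives
$$i^N\prod_kw_k=(-1)^n\prod_{k=0}^{n-1}(-w_k^2)=\prod_{k=0}^{n-1}w_k^2 .$$
In both cases we obtain
$$\det\big(x-H(\lambda,\nu)\big)=P(x,|\lambda|,\nu)-2^{1-N}W\operatorname{Re}(\lambda^N),\qquad W:=\prod_k|w_k|, \tag{9}$$
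for some polynomial $P$. The sign of the last term does not depend on the signs of the hydrodynamic coefficients.

**Lemma 6.** *Let $N$ be even, $\rho\ge0$ and $\nu\in\mathbb R$. The function $\psi\mapsto h(\rho e^{i\psi},\nu)$ is even, $2\pi/N$-periodic and nonincreasing on $[0,\pi/N]$. It is strictly decreasing there if $\rho W>0$.*

**Proof.** By (9), the spectrum depends on $\psi$ only through $W\rho^N\cos N\psi$. This gives the symmetries and settles the case $\rho W=0$.

Let $\rho W>0$ and $0\le\psi_1<\psi_2\le\pi/N$. At $x=h(\rho e^{i\psi_2},\nu)$, the characteristic polynomial of $H(\rho e^{i\psi_1},\nu)$ equals
$$-2^{1-N}W\rho^N(\cos N\psi_1-\cos N\psi_2)<0.$$
It is monic, so it has a root larger than $x$. $\square$

We can now prove part (ii). Evenness and periodicity follow from (8) and Lemma 6. Let $0\le\phi_1<\phi_2\le\pi/N$, and let $(\rho e^{i\psi_1},\nu)$ be a competitor in (8) for $\delta c=re^{i\phi_1}$. Its value is
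$$\rho r\cos(\psi_1-\phi_1)+\nu\,\delta\theta.$$
We may assume that $\psi_1\in[0,\pi/N]$. Indeed, folding $\psi_1$ into this interval by the dihedral group preserves $h$ and does not increase the angular distance to $\phi_1$. Put
$$\psi_2:=\min(\psi_1+\phi_2-\phi_1,\ \pi/N).$$
Then $\psi_2\ge\psi_1$, so $h(\rho e^{i\psi_2},\nu)\le1$. Also $|\psi_2-\phi_2|\le|\psi_1-\phi_1|$. Hence $(\rho e^{i\psi_2},\nu)$ is a competitor for $re^{i\phi_2}$ with at least the same value. This proves (ii).

For the strict inequality in (iii), assume that $a\notin\mathcal A_N$ and $\mathcal E(r,\delta\theta)>\mathcal E(0,\delta\theta)$. Then $W>0$ and $r>0$. Since $h$ is a norm, we can take the first competitor to be optimal. Its value is at least $\mathcal E(r,\delta\theta)$, which exceeds $\mathcal E(0,\delta\theta)$. The value is therefore positive, and $\rho>0$. There are two cases.

- If $\psi_2>\psi_1$, then $h(\rho e^{i\psi_2},\nu)<1$. Dilating the second competitor strictly increases its value.
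- If $\psi_2=\psi_1$, then both equal $\pi/N$, and $|\psi_2-\phi_2|<|\psi_1-\phi_1|$.

In either case, $\mathcal E(re^{i\phi_2},\delta\theta)>\mathcal E(re^{i\phi_1},\delta\theta)$.

**Remark 7.** For even $N$ the cycle can be cut by a mechanical constraint. Suppose that the total length of the arms is kept constant, so that $z_0=0$. The duality (8) holds for the matrix $H$ with row and column $0$ removed, by the same proof, since $N-1\ge3$. This matrix is tridiagonal, so its spectrum depends only on $|\lambda|$ and $\nu$. The constrained small-stroke cost is therefore isotropic.

### 5.4. Comparison with the exact cost

Estimate (6) is an instance of nilpotent approximation in sub-Riemannian geometry (cf. [Bel96]). We give a direct proof.

**Proposition 8.** *If $\mathcal E$ is a norm, then (6) holds.*

**Proof.** Let $\varepsilon:=|\delta p|$. Perform a minimizing stroke for $\mathcal E(\delta p)$, translated so that it starts at $\xi=0$. Its $H^1$ norm is $O(\varepsilon^{1/2})$. Its length for the metric $\mathfrak g$ is at most $\sqrt{2\pi\mathcal E(\delta p)}+O(\varepsilon)$. By Proposition 2, the rigid motion that remains to be performed has size $O(\varepsilon^{3/2})$.

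Apply the same construction to this remainder, in the current frame of the swimmer, and iterate. The remainders satisfy $\varepsilon_{j+1}\le C\varepsilon_j^{3/2}$, so the correcting loops have total length $O(\varepsilon^{3/4})$. Run the concatenation of all the loops at constant speed in time $2\pi$. This stroke has displacement exactly $\delta p$. Its energy is its squared length divided by $2\pi$, which is at most $\mathcal E(\delta p)+O(\varepsilon^{5/4})$.

Conversely, a stroke that starts at $0$ and has energy $O(\varepsilon)$ stays near $0$, and has $H^1$ norm $O(\varepsilon^{1/2})$. If its displacement is $\delta p$, Proposition 2 shows that its energy is at least
$$\mathcal G(\xi)-O(\varepsilon^{3/2})\ \ge\ \mathcal E(\mathcal D(\xi))-O(\varepsilon^{3/2})\ \ge\ \mathcal E(\delta p)-O(\varepsilon^{3/2}).\qquad\square$$

## 6. The control system in the range of long arms

It remains to show that the coefficients in (7) do not vanish identically in $a$. We compute them as $a\to0$.

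### 6.1. Expansion of the power

Let $v_j:=\dot b_j$ and $S(x):=|x|^{-1}\mathrm{Id}+|x|^{-3}x\otimes x$. The following expansion is the usual Oseen approximation (cf. [ADH+13, Proposition 3.2]). We need it in a form that can be differentiated.

**Lemma 9.** *The coefficients of $\mathcal P$, and with them $F$, $\Theta$ and $\mathfrak g$, extend analytically to a neighbourhood of $(\xi,a)=(0,0)$. Moreover,*
$$\mathcal P=\sum_j|v_j|^2-\frac{3a}4\sum_{j\ne l}S(b_l-b_j)v_j\cdot v_l+O(a^2). \tag{10}$$

**Proof.** Let $G:=S/(8\pi\mu)$. Represent the flow by a single layer potential with density $a^{-1}f_j(y)$ at the point $b_j+ay$, $y\in\mathbb S^2$. The velocity at that point is
$$(\mathcal Tf)_j(y)=\int_{\mathbb S^2}G(y-y')f_j(y')\,dy'+a\sum_{l\ne j}\int_{\mathbb S^2}G\big(b_j-b_l+a(y-y')\big)f_l(y')\,dy'.$$
On each sphere, we take densities in $H^{-1/2}$ modulo the normal field, and velocities in $H^{1/2}$ with zero flux.

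The operator $\mathcal T$ is analytic in $(b,a)$ near $a=0$. At $a=0$ it is the direct sum of $N$ copies of the single layer isomorphism of the unit sphere. Hence $\mathcal T^{-1}$ is analytic too. We have $\mathcal P=(6\pi\mu)^{-1}\langle\mathcal T^{-1}\mathbf u,\mathbf u\rangle$, where $\mathbf u_j(y)=v_j+a\dot\theta\,e_3\times y$. At $a=0$, a constant velocity $v$ corresponds to a constant density with integral $6\pi\mu v$. The first two terms of the Neumann series now give (10).

At $a=0$ the form $\mathcal P$ is still positive definite in $(\dot c,\dot\theta)$. Its minimizer and its minimum are therefore analytic. $\square$

### 6.2. The coefficients

In what follows, $\sum_s$ denotes the sum over $s=\pi l/N$ with $l=1,\dots,N-1$. For odd $m$ we have $\sum_s\sin ms=\cot\frac{m\pi}{2N}$. For $0\le k\le(N-2)/2$, define
$$\begin{gathered}
\sigma_0:=\cot\frac\pi{2N}-\frac12\sum_s\frac1{\sin s},\qquad \sigma_1:=\cot\frac{3\pi}{2N}-\sigma_0,\\
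\sigma_k:=\sum_s\sin\big((2k+1)s\big)\Big(1+\frac1{\sin^2s}\Big)\quad(k\ge2).
\end{gathered}\tag{11}$$

**Proposition 10.** *For fixed $N$ and $a\to0$, we have $g_{\pm1}=\frac12+O(a)$, $g_k=1+O(a)$ for $k\not\equiv\pm1$, and*
$$\gamma_1=-\frac1{2N}+O(a),\qquad \alpha_k=-\frac{3a}{16N}\,\sigma_k+O(a^2)\quad\Big(0\le k\le\frac{N-2}2\Big).$$

For $N=3$ this gives $\alpha_0=-a/(16\sqrt3)+O(a^2)$. The coefficient $\alpha$ of [AD18] equals $-\alpha_0/2$, so we recover [AD19, (26)].

**Proof.** Take $\theta=0$, and set
$$q(\xi):=\frac1N\sum_j\xi_j\omega^j=N^{-1/2}x_{-1},\qquad u_j(\xi):=\xi_j\omega^j-q(\xi).$$
The mean of the velocities $v_j$ is $V=\dot c+q(\dot\xi)+i\dot\theta q(\xi)$, and
$$v_j=V+u_j(\dot\xi)+i\dot\theta\,\big(\omega^j+u_j(\xi)\big).$$

*Order zero.* At $a=0$, minimizing (10) gives $V=0$ and $\dot\theta=q(\xi)\times q(\dot\xi)+O(|\xi|^2|\dot\xi|)$. Since
$$q(\xi)\times q(\dot\xi)=\frac{x_1\dot x_{-1}-x_{-1}\dot x_1}{2iN},$$
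we obtain $\gamma_1$. At $\xi=0$ the minimum is $\sum_j|u_j(\dot\xi)|^2=\sum_k|\dot x_k|^2-\frac12(|\dot x_1|^2+|\dot x_{-1}|^2)$. This gives the $g_k$.

*Order one.* The force balance reads
$$NV=\frac{3a}4\sum_{j\ne l}S(b_l-b_j)v_j+O(a^2).$$
On the right we may use the velocities of order zero. We have $\dot\theta=O(|\xi||\dot\xi|)$, and $\sum_{j\ne l}S(\omega^l-\omega^j)(i\omega^j)=0$ by rotational symmetry. So the terms containing $\dot\theta$ contribute only $O(|\xi|^2|\dot\xi|)$ to $\dot c$. Therefore
$$\mathcal H(\xi,\eta)=\frac{3a}{4N}\sum_{j\ne l}DS(\omega^l-\omega^j)[\xi_l\omega^l-\xi_j\omega^j]\,u_j(\eta)+O(a^2). \tag{12}$$
In complex notation, $S(x)u=\big(3u+(x/\bar x)\bar u\big)/(2|x|)$. Hence
$$DS(x)[y]u=\frac1{4|x|}\Big[-3\Big(\frac yx+\frac{\bar y}{\bar x}\Big)u+\Big(\frac yx-3\frac{\bar y}{\bar x}\Big)\frac x{\bar x}\,\bar u\Big]. \tag{13}$$

Consider the pair $(j,j+l)$, and put $s=\pi l/N$. Then $x=2i\omega^je^{is}\sin s$, so $|x|=2\sin s$ and $x/\bar x=-\omega^{2j}e^{2is}$. We extend each of $y,\bar y,u,\bar u$ complex-linearly in $\xi$ or $\eta$, and evaluate at $\xi=\sqrt N\tau_k$, $\eta=\sqrt N\tau_{-k-1}$. This gives
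$$\frac yx=\omega^{jk}e^{iks}\frac{\sin(k+1)s}{\sin s},\qquad \frac{\bar y}{\bar x}=-\omega^{jk}e^{iks}\frac{\sin(k-1)s}{\sin s},$$
$$u=(1-\delta_{k,0})\,\omega^{-jk},\qquad \bar u=(1-\delta_{k,-2})\,\omega^{-j(k+2)},$$
with Kronecker symbols modulo $N$. Expression (13) is then independent of $j$. The entries of $\mathcal H$ are real, so we may take real parts in (12):
$$\mathcal H(\tau_k,\tau_{-k-1})=-\frac{3a}{4N}\sum_s\big[(1-\delta_{k,0})X_k+(1-\delta_{k,-2})Y_k\big]+O(a^2).$$
Here, with $m=2k+1$,
$$X_k=\frac{3\cos^2ks}{4\sin s},$$
$$Y_k=\frac{\cos(k+2)s\,\big[\sin(k+1)s+3\sin(k-1)s\big]}{8\sin^2s}=\frac{\sin(m+2)s+3\sin ms-\sin s-3\sin3s}{16\sin^2s}.$$

Replacing $k$ by $-k-1$ changes $m$ into $-m$. Thus
$$X_k-X_{-k-1}=\frac34\sin ms,\qquad Y_k-Y_{-k-1}=\Big(\frac1{2\sin^2s}-\frac14\Big)\sin ms .$$
The sum of these two expressions is $\frac12(1+\sin^{-2}s)\sin ms$. Since $2\alpha_k=\mathcal H(\tau_k,\tau_{-k-1})-\mathcal H(\tau_{-k-1},\tau_k)$, the claim follows for $2\le k\le(N-2)/2$, where no Kronecker symbol is active.

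For $k=0$ the term $X_0$ is absent. The coefficient of $-3a/(16N)$ in $\alpha_0$ is then
$$\sum_s\Big(\sin s+\frac1{\sin s}-2X_0\Big)=\sum_s\Big(\sin s-\frac1{2\sin s}\Big)=\sigma_0 .$$
For $k=1$ the absent term is $Y_{-2}=\frac32\sin s-\frac5{4\sin s}$. The coefficient is then
$$\sum_s\Big(\sin3s+\frac3{\sin s}-4\sin s+2Y_{-2}\Big)=\sum_s\Big(\sin3s-\sin s+\frac1{2\sin s}\Big)=\sigma_1.\qquad\square$$

### 6.3. Nonvanishing of the coefficients

**Lemma 11.** *For every $N\ge3$ and $0\le k\le(N-2)/2$, we have $\sigma_k\ne0$.*

**Proof.** For odd $m$ set $\chi(m):=\sum_s\sin(ms)/\sin^2s$, and interpolate $\chi$ linearly between odd integers. Then
$$\chi(m+2)-2\chi(m)+\chi(m-2)=-4\cot\frac{m\pi}{2N}<0\qquad(0<m<N,\ m\text{ odd}).$$
Moreover $\chi(-m)=\chi(2N-m)=-\chi(m)$, so $\chi(0)=\chi(N)=0$. Thus $\chi$ is concave on $[0,N]$ and positive on $(0,N)$. For $k\ge2$ it follows that
$$\sigma_k>\chi(2k+1)>0. \tag{14}$$

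Let $N\ge9$. In the sum defining $\sigma_0$, keep the first four and the last four terms, and use $\sin s<s$ and $\cot s<1/s$. We get
$$\sigma_0<\frac{2N}\pi-\frac N\pi\Big(1+\frac12+\frac13+\frac14\Big)=-\frac N{12\pi},\qquad \sigma_1>-\sigma_0>\frac N{12\pi}. \tag{15}$$
The remaining cases are evaluated directly from (11), here to two decimals:

| $N$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\sigma_0$ | $0.58$ | $0.50$ | $0.32$ | $0.08$ | $-0.23$ | $-0.58$ |
| $\sigma_1$ | | $-0.09$ | $0.40$ | $0.92$ | $1.48$ | $2.08$ |

None of these values is zero. $\square$

By section 2 and Lemma 9, the left-hand side of (7) is an analytic function of $a$ on $[0,\sin(\pi/N))$. By Proposition 10 and Lemma 11 it is not identically zero. Its zeros therefore have no accumulation point in this interval. This completes the proof of Theorem 3. $\square$

## 7. Swimmers with many arms

For $\phi\in\{0,\pi/N\}$, set
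$$E_N(\phi):=\lim_{a\to0}a\,\mathcal E(e^{i\phi},0).$$
We shall see that this limit exists. By our normalization of the power, $6\pi\mu E_N(\phi)$ is the limiting energy per unit distance, for small strokes of period $2\pi$.

The Clausen function is $\mathrm{Cl}(\vartheta):=\sum_{l\ge1}l^{-2}\sin l\vartheta$. On $(0,\pi]$ its derivative is $-\log(2\sin\frac\vartheta2)$. So $\mathrm{Cl}$ is strictly concave on $[0,\pi]$, vanishes at both ends, and has maximum $C_\star:=\mathrm{Cl}(\pi/3)\approx1.015$.

**Theorem 12.** *As $N\to\infty$,*
$$E_N(0)\sim\frac{8\pi^2}{3C_\star N}. \tag{16}$$
*As $N\to\infty$ through even values,*
$$\frac1N\log\Big(\frac{E_N(\pi/N)}{E_N(0)}-1\Big)\longrightarrow-\kappa,\qquad \kappa:=\frac1\pi\int_{\pi/3}^{\pi}\operatorname{arccosh}\frac{C_\star}{\mathrm{Cl}(\vartheta)}\,d\vartheta. \tag{17}$$

In section 7.1 we prove (16) and reduce (17) to the effect of deleting one end of a Jacobi matrix. In section 7.2 we estimate that effect.

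### 7.1. The best and the worst direction

Let $\phi\in\{0,\pi/N\}$. By (9) and $K=-K$, the set $K$ is invariant under the half-turn about the axis spanned by $(e^{i\phi},0)$. Averaging a support point with its image shows that
$$\mathcal E(e^{i\phi},0)=1/h(e^{i\phi},0).$$
By the expansion that led to (9), the matrix $2H(e^{i\phi},0)$ has the same characteristic polynomial as the operator
$$f\longmapsto\big(|w_{k-1}|f_{k-1}+|w_k|f_{k+1}\big)_k \tag{18}$$
on sequences with $f_{k+N}=e^{iN\phi}f_k$. These sequences are periodic for $\phi=0$ and antiperiodic for $\phi=\pi/N$.

By Proposition 10, $|w_k|/a\to3\hat\sigma_k/(16N)$. For $0\le k\le (N-2)/2$, the weights are $\hat\sigma_k=\sqrt2|\sigma_k|$ if $k\le1$ and $\hat\sigma_k=\sigma_k$ otherwise. The remaining ones are given by $\hat\sigma_{-k-1}=\hat\sigma_k$, with $\hat\sigma_{(N-1)/2}=0$ for odd $N$. Let $\Lambda_N(\phi)$ be the largest eigenvalue of (18) with the weights $\hat\sigma_k$. Then
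$$E_N(\phi)=\frac{32N}{3\Lambda_N(\phi)}. \tag{19}$$

Put $\vartheta_k:=(2k+1)\pi/N$. The summands in (11) are symmetric under $s\mapsto\pi-s$, and $\sin^{-2}s=s^{-2}+O(1)$ on $(0,\pi/2]$. Hence, uniformly in $0\le k\le(N-2)/2$,
$$\chi(2k+1)=\frac{2N^2}{\pi^2}\mathrm{Cl}(\vartheta_k)+O(N),\qquad \hat\sigma_k=\frac{2N^2}{\pi^2}\mathrm{Cl}(\vartheta_k)+O(N\log N). \tag{20}$$
For $k\le1$, the second estimate holds because both $\hat\sigma_k$ and the main term are $O(N\log N)$.

The largest eigenvalue is at most $2\max_k\hat\sigma_k$. The indicator of $\lfloor\sqrt N\rfloor$ consecutive indices near $N/6$ gives a matching lower bound. So $\Lambda_N(0)\sim4C_\star N^2/\pi^2$, and (16) follows.

Now let $N=2n$. For $0\le k\le n-1$, put $\beta_k:=\pi^2\hat\sigma_k/(2C_\star N^2)$, with an additional factor $\sqrt2$ for $k=0$ and $k=n-1$. Let $J$ be the symmetric tridiagonal matrix indexed by $\{0,\dots,n\}$, with zero diagonal and $J_{k,k+1}=\beta_k$. Let $J'$ be obtained from $J$ by deleting the index $n$, and $J''$ by deleting the index $0$. Denote the largest eigenvalues of these three matrices by $\Lambda$, $\Lambda'$ and $\Lambda''$.

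The operator (18) commutes with the reflection $k\mapsto-k$. Up to a common scale factor, its restrictions are as follows.

- On even periodic sequences, which are also even about $n$, it is similar to $J$.
- On odd periodic sequences it is similar to a principal submatrix of $J$.
- On even antiperiodic sequences, which are odd about $n$, it is similar to $J'$.
- On odd antiperiodic sequences, which are even about $n$, it is similar to $J''$.

Consequently,
$$\frac{E_N(\pi/N)}{E_N(0)}-1=\frac{\min(\Lambda-\Lambda',\ \Lambda-\Lambda'')}{\max(\Lambda',\Lambda'')}. \tag{21}$$

### 7.2. The tunnelling estimate

Let $\beta(\vartheta):=\mathrm{Cl}(\vartheta)/C_\star$. There is a $c_0>0$ such that, for large $N$ and uniformly in $k$,
$$\beta_k=\beta(\vartheta_k)+o(1),\qquad \beta_k\ge c_0\min(\vartheta_k,\pi-\vartheta_k). \tag{22}$$
The first relation follows from (20) and $\beta(0)=\beta(\pi)=0$. For $k\le1$, the second follows from (15). For $k\ge2$ it follows from (14), since $\chi$ is concave, vanishes at $0$ and $N$, and is of order $N^2$ at $N/3$. The test vector used above shows that $\Lambda$, $\Lambda'$ and $\Lambda''$ all tend to $2$.

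Define
$$\Phi(\vartheta):=\frac1{2\pi}\Big|\int_{\pi/3}^{\vartheta}\operatorname{arccosh}\frac1{\beta(t)}\,dt\Big|,\qquad 0\le\vartheta\le\pi .$$
The next lemma is a form of the discrete WKB approximation (cf. [Bra93]).

**Lemma 13.** *Let $f$ be the positive unit eigenvector of $J$, $J'$ or $J''$. Then $\log f_k=-N\Phi(2\pi k/N)+o(N)$, uniformly in $k$.*

**Proof.** Write $\ell$ for the eigenvalue and $r_k:=f_{k+1}/f_k$. The eigenvalue equation and positivity give $|\log r_k|\le\log(\ell/\beta_k)$. Fix a small $\varepsilon>0$. By (22), the indices with $\vartheta_k$ within $\varepsilon$ of $\{0,\pi/3,\pi\}$ contribute $O(N\varepsilon\log\frac1\varepsilon)$ to $\sum_k|\log r_k|$.

For $\vartheta_k\ge\pi/3+\varepsilon$ and large $N$, we have $\beta_k\le\bar\beta<1$, where $\bar\beta$ depends only on $\varepsilon$. The ratios satisfy
$$r_k=\frac{\beta_k}{\ell-\beta_{k+1}r_{k+1}},$$
where the term $\beta_{k+1}r_{k+1}$ is absent if $k+1$ is the last index. Since $\ell\to2$, these maps send $[0,1]$ into itself and are uniform contractions there.

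Over any fixed number of consecutive steps, the maps differ by $o(1)$ from $r\mapsto\beta(\vartheta_k)/(2-\beta(\vartheta_k)r)$. The fixed point of this map in $[0,1]$ solves $r+1/r=2/\beta(\vartheta_k)$. It follows that
$$\log r_k=-\operatorname{arccosh}\big(1/\beta(\vartheta_k)\big)+o(1),$$
uniformly for $\vartheta_k\in[\pi/3+\varepsilon,\pi-\varepsilon]$. The same argument, started from the first index, gives this expression for $\log(1/r_k)$ when $\vartheta_k\in[\varepsilon,\pi/3-\varepsilon]$.

Sum from $k_\star:=\lfloor N/6\rfloor$, and let first $N\to\infty$ and then $\varepsilon\to0$. We obtain $\log(f_k/f_{k_\star})=-N\Phi(2\pi k/N)+o(N)$, uniformly in $k$. Finally, $\min\Phi=0$ and $(n+1)^{-1/2}\le\max_kf_k\le1$, so $\log f_{k_\star}=o(N)$. $\square$

Let $f$ and $f'$ be the positive unit eigenvectors of $J$ and $J'$, with $f'$ extended by $f'_n=0$. Computing $Jf'\cdot f$ in two ways gives
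$$(\Lambda-\Lambda')\,f\cdot f'=\beta_{n-1}f'_{n-1}f_n .$$
We have $1\ge f\cdot f'\ge f_{k_\star}f'_{k_\star}=e^{o(N)}$, and $\beta_{n-1}=e^{o(N)}$ by (22). Lemma 13, together with the same argument for $J''$, therefore yields
$$\Lambda-\Lambda'=e^{-2N\Phi(\pi)+o(N)},\qquad \Lambda-\Lambda''=e^{-2N\Phi(0)+o(N)}.$$

It remains to compare the two exponents. We have $\mathrm{Cl}'\ge-\log2$ and $C_\star>\mathrm{Cl}(\pi/2)>8/9$. With the concavity of $\beta$, this gives
$$\beta(\pi-\vartheta)\le\frac{\log2}{C_\star}\,\vartheta\le\frac3\pi\,\vartheta\le\beta(\vartheta)\qquad(0\le\vartheta\le\pi/3).$$
Hence $\Phi(\pi)>\Phi(0)$. By (21), the limit in (17) is $-2\Phi(\pi)=-\kappa$. This completes the proof of Theorem 12. $\square$

**Remark 14.** Formula (19) is explicit for each $N$. For $N=3,4,5,6$ it gives $E_N(0)\approx27.7$, $42.1$, $61.8$ and $14.6$. In this limit, four or five arms thus translate at a higher cost than three, and six at a lower cost. For $N=4$ we have $\sigma_0=\frac12$ and $\sigma_1=\sqrt2-\frac32$, so (21) gives
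$$E_4(\pi/4)/E_4(0)=\sqrt6\,(\sqrt2-1)\approx1.015.$$

## 8. Conclusions

In the range of small strokes, the isotropy of $\mathsf{sPr}_3$ is shared by every $\mathsf{sPr}_N$ with $N$ odd. For even $N$ it fails outside a discrete set of radii, and the cheapest directions are then exactly those of the arms. Parts (i) and (ii) of Theorem 3 use only the symmetries of section 3, so they hold for any smooth system of the form (1) with these symmetries.

We do not know whether $\mathcal A_N$ is empty. Theorem 3 concerns the leading term of the exact cost, and does not assert that higher order terms are isotropic for odd $N$. In Theorem 12 the limit $a\to0$ is taken first. The regime in which $Na$ stays of order one is left open.

## References

[AD18] F. Alouges, G. Di Fratta, *Parking 3-sphere swimmer I. Energy minimizing strokes*, Discrete Contin. Dyn. Syst. B 23 (2018), 1797–1817. Statements are numbered as in arXiv:1610.04767.

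[AD19] F. Alouges, G. Di Fratta, *Parking 3-sphere swimmer II. The long arm asymptotic regime*, arXiv:1910.10712.

[ADG+19] F. Alouges, A. DeSimone, L. Giraldi, Y. Or, O. Wiezel, *Energy-optimal strokes for multi-link microswimmers: Purcell's loops and Taylor's waves reconciled*, New J. Phys. 21 (2019), 043050.

[ADH+13] F. Alouges, A. DeSimone, L. Heltai, A. Lefebvre-Lepot, B. Merlet, *Optimally swimming Stokesian robots*, Discrete Contin. Dyn. Syst. B 18 (2013), 1189–1215. Statements are numbered as in arXiv:1007.4920.

[ALW22] F. Alouges, A. Lefebvre-Lepot, P. Weder, *Optimal strokes for the 4-sphere swimmer at low Reynolds number in the regime of small deformations*, MathematicS In Action 11 (2022), 167–192.

[AP79] Y.-H. Au-Yeung, Y.-T. Poon, *A remark on the convexity and positive definiteness concerning Hermitian matrices*, Southeast Asian Bull. Math. 3 (1979), 85–92.

[Bel96] A. Bellaïche, *The tangent space in sub-Riemannian geometry*, in Sub-Riemannian Geometry, Progr. Math. 144, Birkhäuser, 1996, 1–78.

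[Bra93] P. A. Braun, *Discrete semiclassical methods in the theory of Rydberg atoms in external fields*, Rev. Mod. Phys. 65 (1993), 115–161.

[FA91] W. T. Freeman, E. H. Adelson, *The design and use of steerable filters*, IEEE Trans. Pattern Anal. Mach. Intell. 13 (1991), 891–906.

[Fel14] B. U. Felderhof, *Swimming of an assembly of rigid spheres at low Reynolds number*, arXiv:1405.1242.

[FJ14] B. U. Felderhof, R. B. Jones, *Optimal translational swimming of a sphere at low Reynolds number*, arXiv:1405.6601.

[Lig52] M. J. Lighthill, *On the squirming motion of nearly spherical deformable bodies through liquids at very small Reynolds numbers*, Comm. Pure Appl. Math. 5 (1952), 109–118.

[LM09] A. Lefebvre-Lepot, B. Merlet, *A Stokesian submarine*, ESAIM Proc. 28 (2009), 150–161.

[NG04] A. Najafi, R. Golestanian, *Simple swimmer at low Reynolds number: three linked spheres*, Phys. Rev. E 69 (2004), 062901.

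[Pur77] E. M. Purcell, *Life at low Reynolds number*, Amer. J. Phys. 45 (1977), 3–11.

[SW89] A. Shapere, F. Wilczek, *Efficiencies of self-propulsion at low Reynolds number*, J. Fluid Mech. 198 (1989), 587–599.

[Tay51] G. I. Taylor, *Analysis of the swimming of microscopic organisms*, Proc. Roy. Soc. London A 209 (1951), 447–461.

[Tes00] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, Math. Surveys Monogr. 72, Amer. Math. Soc., 2000.
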